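\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\def\tto{\rightrightarrows}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\h{\hfill\square}
\def\ph{\varphi}
\def\ve{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Domains and Ranges That Separate\\ Maximally Monotone Operators from Subdifferentials}
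\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} We prove that every infinite-dimensional Hilbert space contains a nearly convex set that is the range of a maximally monotone operator, and even of a firmly nonexpansive mapping, but is neither the range nor the domain of the subdifferential of any proper lower semicontinuous convex function. A single set serves for all finite orders of cyclic monotonicity. For domains, the result holds in every infinite-dimensional Banach space that is not hereditarily indecomposable. The two classes of sets are told apart by a second-order property of subdifferential domains. In $\R^n$ both classes consist of the nonempty nearly convex $F_\sigma$ sets, so their coincidence characterizes finite-dimensional Hilbert spaces.\\[1ex]
{\bf Key words.} Nearly convex set, subdifferential, maximally monotone operator, cyclic monotonicity, proximal mapping, Hardy's inequality.\\[1ex]
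{\bf AMS subject classifications.} 47H05, 49J52, 52A41, 46B20
}

\section{Introduction}

The domain and the range of a maximally monotone operator need not be convex, but they are close to being so. Minty \cite{Minty} showed that in $\R^n$ they are nearly convex, that is, they lie between a convex set and its closure. Rockafellar \cite{R69,R70b} obtained infinite-dimensional counterparts of this fact; in particular, both sets have convex closures when the space is reflexive. These results apply equally to subdifferentials of convex functions and to general maximally monotone operators. They leave open whether the second class produces any sets that the first does not.

Moffat, Moursi, and Wang \cite{MMW} realized several families of nearly convex subsets of $\R^n$ as subdifferential domains. They asked whether every convex, or every nearly convex, set arises in this way, and what distinguishes the ranges of subdifferentials from those of maximally monotone operators. Nam, Thieu, and Yen \cite{NTY} recalled these questions as unsolved. The only differences between the two classes that we know of occur in nonreflexive spaces, where the closure itself can fail to be convex. For ranges this is due to Gossez \cite{Gossez}; see also \cite{BMW}. For domains it was found with the recent counterexamples to the sum conjecture \cite{Bot,Yang}. No argument of this kind is available in a reflexive space.

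The main result of this paper, Theorem~\ref{main}, shows that the classes differ in every infinite-dimensional Hilbert space. More generally, every Banach space containing a product of two infinite-dimensional Banach spaces has a nearly convex subset $D$ with two properties:
\begin{itemize}
\item for each $m\ge2$, it is the domain of a maximally monotone operator that is $m$-cyclically monotone;
\item it is not the domain of the subdifferential of any proper lower semicontinuous convex function.
\end{itemize}
A maximally monotone operator that is cyclically monotone of all orders is a subdifferential, so the first property cannot be pushed to infinite order. We also give a short answer to the questions of \cite{MMW} in their original setting $\R^n$, where the classes coincide. It follows that a Hilbert space is finite-dimensional if and only if the range of each firmly nonexpansive mapping on it is the range of a proximal mapping.

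The difference lies in how far a set can depart from convexity. We show that, in a subdifferential domain, this departure is locally bounded by the convexity defect of a continuous convex function. To build a maximally monotone operator, it suffices to have a similar bound by a monotone mapping. We then separate the two kinds of bounds by means of Hardy's inequality. Our notion of control is modeled on the control functions of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ}. Summing convexity defects along a dyadic tree is a known way to rule out a convex control; see, e.g., \cite{KKV}. The logarithmic mapping in Section~6 resembles the one of Kalton and Peck \cite{KP}.

Section~2 collects the known results that we use. Section~3 treats sets with nonempty relative interior. Section~4 proves the second-order property of subdifferential domains, and Section~5 constructs maximally monotone operators with prescribed domains. The main theorem and its consequences are proved in Section~6.

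All spaces are real. We write $\|\cdot\|$ for the norm of a Banach space and $|\cdot|$ for the Euclidean norm of $\R^n$. Open and closed balls are denoted by $B(z;\rho)$ and $\B(z;\rho)$, and $d(y;\Omega)$ is the distance from $y$ to $\Omega$. The dual of $Z\times Y$ is identified with $Z^*\times Y^*$, and $\N=\{1,2,\ldots\}$.

\section{Preliminaries}

Here we fix our terminology, state the classical theorems needed later, and derive two simple lemmas from them.

Let $X$ be a Banach space. A set $\Omega\subset X$ is {\em nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$, and it is an {\em $F_\sigma$ set} if it is a countable union of closed sets. Its interior relative to its closed affine hull is denoted by $\ri\Omega$. Let $\Gamma_0(X)$ be the set of proper lower semicontinuous convex functions $f\colon X\to(-\infty,\infty]$. The {\em subdifferential} of $f\in\Gamma_0(X)$ is given by
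\[
\partial f(x)=\big\{x^*\in X^*\;\big|\;f(x)+\la x^*,x'-x\ra\le f(x')\ \text{for all }x'\in X\big\}.
\]

Given an integer $m\ge2$, a mapping $A\colon X\tto X^*$ is {\em $m$-cyclically monotone} if
\[
\sum_{i=1}^m\la x_i^*,x_{i+1}-x_i\ra\le0\quad\text{whenever }x_i^*\in A(x_i)\ \text{for }i=1,\ldots,m\ \text{and }x_{m+1}=x_1.
\]
For $m=2$ it is called {\em monotone}. A pair $(x,x^*)$ is {\em monotonically related} to $A$ if $\la x^*-a^*,x-a\ra\ge0$ for all $(a,a^*)\in\gph A$. A monotone mapping is {\em maximally monotone} if its graph contains all such pairs.

We call $D\subset X$ a {\em subdifferential domain} if $D=\dom\partial f$ for some $f\in\Gamma_0(X)$. We call it a {\em monotone domain} if $D=\dom A$ for some maximally monotone $A\colon X\tto X^*$. Both notions are invariant under translations and linear isomorphisms.

\begin{Theorem}\label{convex facts} {\rm (See \cite{BR,Phelps,R69,R70a})} Let $f\in\Gamma_0(X)$, and let $A\colon X\tto X^*$ be maximally monotone.
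\begin{enumerate}
\item The mapping $\partial f$ is maximally monotone. If $A$ is $m$-cyclically monotone for all $m$, then it is the subdifferential of a function in $\Gamma_0(X)$.
\item One has $\dom f\subset\overline{\dom\partial f}$, and $f$ is continuous and subdifferentiable on $\inte(\dom f)$.
\item If $g\colon X\to\R$ is convex and continuous, then $\partial(f+g)=\partial f+\partial g$.
\item If $\inte(\dom A)\ne\emptyset$, then $\inte(\dom A)$ is convex and dense in $\dom A$.
\end{enumerate}
\end{Theorem}

The {\em convexity defect} of a real function $g$ on a convex set is
\[
\Delta g(x_1,x_2)=\frac{g(x_1)+g(x_2)}2-g\Big(\frac{x_1+x_2}2\Big).
\]
A norm is {\em locally uniformly rotund} (LUR) if, for $q=\|\cdot\|^2$, the relation $\Delta q(x,x_i)\to0$ implies $x_i\to x$. In this case $q$ is strictly convex.

\begin{Theorem}\label{Banach facts} {\rm (See \cite{AK,DGZ})} Let $X$ be a Banach space.
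\begin{enumerate}
\item {\rm (Kadec, Troyanski)} If $X$ is separable or reflexive, then it has an equivalent LUR norm.
\item {\rm (Mazur)} If $\dim X=\infty$, then some closed subspace of $X$ has a Schauder basis $(e_k)_{k\in\N}$ of unit vectors. The coordinate functionals of any such basis are uniformly bounded.
\item {\rm (Dvoretzky)} If $\dim X=\infty$, then for each $n$ there is a linear mapping $S\colon\R^n\to X$ with $\frac12|\xi|\le\|S\xi\|\le|\xi|$ for all $\xi\in\R^n$.
\end{enumerate}
\end{Theorem}

The first lemma lets us work in a closed subspace.

\begin{Lemma}\label{subspace} Let $X_0$ be a closed subspace of $X$, and let $D\subset X_0$.
\begin{enumerate}
\item $D$ is a subdifferential domain in $X$ if and only if it is one in $X_0$.
\item $D$ is a monotone domain in $X$ if and only if it is one in $X_0$. If the operator on $X_0$ can be chosen $m$-cyclically monotone, then so can the operator on $X$.
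\end{enumerate}
\end{Lemma}
{\bf Proof.} (a) If $f\in\Gamma_0(X)$ and $\dom\partial f=D$, then $\dom f\subset X_0$ by Theorem~\ref{convex facts}(b). The functions $f\in\Gamma_0(X)$ with $\dom f\subset X_0$ correspond by restriction to the functions $f_0\in\Gamma_0(X_0)$. For $x\in X_0$ we have $x^*\in\partial f(x)$ exactly when $x^*|_{X_0}\in\partial f_0(x)$, so the Hahn--Banach theorem gives $\dom\partial f=\dom\partial f_0$.

(b) Given $A_0\colon X_0\tto X_0^*$, let $\widetilde A_0\colon X\tto X^*$ have the graph
\[
\big\{(x,x^*)\in X_0\times X^*\;\big|\;x^*|_{X_0}\in A_0(x)\big\}.
\]
It has the same domain as $A_0$ and inherits $m$-cyclic monotonicity. Suppose that $A_0$ is maximally monotone and that $(x,x^*)$ is monotonically related to $\widetilde A_0$. The values of $\widetilde A_0$ are invariant under translations by the annihilator $X_0^\perp$, which forces $x\in X_0$. Then $(x,x^*|_{X_0})$ is monotonically related to $A_0$, so $x^*\in\widetilde A_0(x)$. Thus $\widetilde A_0$ is maximally monotone.

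Conversely, let $A$ be maximally monotone on $X$ with $\dom A=D$. Choose a maximally monotone extension $A_0\colon X_0\tto X_0^*$ of $x\mapsto\{x^*|_{X_0}\mid x^*\in A(x)\}$. Then $\widetilde A_0$ is a monotone extension of $A$. Hence $\widetilde A_0=A$ and $\dom A_0=D$. $\h$

\medskip
The second lemma is a dual form of Dvoretzky's theorem.

\begin{Lemma}\label{quotient} Let $Z$ be an infinite-dimensional Banach space, let $E\subset Z$ be finite, and let $n\in\N$. Then there is a linear mapping $Q\colon Z\to\R^n$ with $\|Q\|\le1$ that vanishes on $E$ and is such that every $x\in\R^n$ equals $Qz$ for some $z$ with $\|z\|\le3|x|$.
\end{Lemma}
{\bf Proof.} Theorem~\ref{Banach facts}(c), applied to $E^\perp\subset Z^*$, gives a mapping $S\colon\R^n\to E^\perp$. Define $Q$ by $\la Qz,\xi\ra=\la S\xi,z\ra$. Then $\|Q\|\le1$ and $Q$ vanishes on $E$. The support function of the convex set $Q(\B(0;1))\subset\R^n$ is $\xi\mapsto\|S\xi\|\ge\frac12|\xi|$. Hence this set contains $B(0;\frac12)$, and the last assertion follows by scaling. $\h$

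\section{Domains with Nonempty Relative Interior}

This section shows that the two classes of domains agree in the presence of relative interior points. It is used in Section~6 only for the finite-dimensional half of Corollary~\ref{Hilbert} and in the closing remark.

\begin{Theorem}\label{solid} Let $X$ be a Banach space with an equivalent LUR norm, and let $D\subset X$ satisfy $\ri D\ne\emptyset$. The following are equivalent:
\begin{enumerate}
\item $D$ is a subdifferential domain.
\item $D$ is a monotone domain.
\item $D$ is an $F_\sigma$ set, and $\ri D$ is convex and dense in $D$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} By a translation and Lemma~\ref{subspace}, we may assume that $0\in\inte D$. We may also assume that the norm is LUR. Theorem~\ref{convex facts}(a) shows that (a) implies (b).

Let $D=\dom A$ with $A$ maximally monotone. Suppose that $x_i\to x$ and $x_i^*\in A(x_i)\cap\B(0;n)$. If $x^*$ is a weak$^*$ cluster point of $(x_i^*)$, then $(x,x^*)$ is monotonically related to $A$, so $x^*\in A(x)\cap\B(0;n)$. Thus the sets $\{x\mid A(x)\cap\B(0;n)\ne\emptyset\}$ are closed, and their union is $D$. Together with Theorem~\ref{convex facts}(d), this gives (c).

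Now assume (c), and let $p$ be the Minkowski gauge of $\inte D$. It is continuous and sublinear, and $\{p<1\}\subset D\subset\{p\le1\}$. Write $D\cap\{p=1\}=\bigcup_nF_n$ with closed, possibly empty, sets $F_n$. Put $q=\|\cdot\|^2$, and for each $a\in X$ choose a continuous affine function $l_a\le q$ with $l_a(a)=q(a)$. Define
\[
g_n=\max\Big\{q-\frac1n,\ \sup_{a\in F_n}l_a\Big\},\qquad f=\sup_{n\in\N}\big[g_n+n(p-1)\big].
\]
Each $g_n$ is convex and lower semicontinuous with $q-\frac1n\le g_n\le q$, so it is continuous. Moreover, $g_n(x)=q(x)$ if and only if $x\in F_n$. The ``if'' part is clear. For the converse, take $a_i\in F_n$ with $l_{a_i}(x)\to q(x)$. Evaluating $l_{a_i}\le q$ at $\frac12(x+a_i)$ gives
\[
0\le\Delta q(x,a_i)\le\tfrac12\big(q(x)-l_{a_i}(x)\big)\to0,
\]
so $a_i\to x$ and $x\in F_n$.

We have $f=\infty$ on $\{p>1\}$, $f=q$ on $\{p=1\}$, and $f\le q$ on $\{p<1\}$. Hence $f\in\Gamma_0(X)$, and $f$ is subdifferentiable on the open set $\{p<1\}$. At a point of $F_n$ it agrees with its continuous convex minorant $g_n+n(p-1)$, so it is subdifferentiable there too.

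It remains to consider $x\notin D$ with $p(x)=1$. Fix $N\in\N$. We claim that, for all sufficiently small $s>0$,
\[
g_n((1-s)x)-ns\le q(x)-Ns\quad\text{for all }n\in\N.
\]
For $n\le N$ this follows from $g_n(x)<q(x)$ and continuity. For $n>N$ it follows from $g_n\le q$. Thus $f((1-s)x)\le f(x)-Ns$, and any $x^*\in\partial f(x)$ satisfies $\la x^*,x\ra\ge N$. Since $N$ is arbitrary, $\partial f(x)=\emptyset$. Therefore $\dom\partial f=D$. $\h$

\begin{Corollary}\label{finite} In $\R^n$, the domains of subdifferentials, the ranges of subdifferentials, the domains of maximally monotone operators, and the ranges of maximally monotone operators all form the same class, namely the nonempty nearly convex $F_\sigma$ sets.
\end{Corollary}
{\bf Proof.} Monotone domains in $\R^n$ are nonempty and nearly convex \cite[Theorem~12.41]{RW}. The relative interior of a nonempty nearly convex subset of $\R^n$ is nonempty, convex, and dense in it; see \cite[Section~2]{NTY}. So Theorem~\ref{solid} gives the assertion for domains. For ranges, use $\rge A=\dom A^{-1}$ and $(\partial f)^{-1}=\partial f^*$, where $f^*$ is the Fenchel conjugate. $\h$

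\begin{Example}{\rm {\bf (a)} The union of an open disk in $\R^2$ and a subset of its boundary that is not an $F_\sigma$ set is convex, but it is not a monotone domain.\\[1ex]
{\bf (b)} In $\ell^2$, the union of $B(0;1)$ and the subspace of finitely supported sequences is a nearly convex $F_\sigma$ set. Its interior is not dense in it, so it is not a monotone domain.}
\end{Example}

\section{A Second-Order Property of Subdifferential Domains}

We now establish a necessary condition on subdifferential domains that remains informative when the relative interior is empty. For $\Omega\subset Z\times Y$ and $z\in Z$, write $\Omega(z)=\{y\in Y\mid(z,y)\in\Omega\}$.

The next theorem says that in any countable closed cover of such a domain, one member is convex along a section, up to the convexity defect of a convex function.

\begin{Theorem}\label{second order} Let $Z$ and $Y$ be Banach spaces, and let $D\subset Z\times Y$ be a subdifferential domain such that $D(z)\ne\emptyset$ for all $z$ in an open ball $V$. Suppose that $Y$ is reflexive, or that $Y$ is separable and $D\subset Z\times K$ for a compact set $K$. Let $F_1,F_2,\ldots$ be closed sets covering $D$. Then there are $n\in\N$, an open ball $U\subset V$, a continuous mapping $s\colon U\to Y$ with $s(z)\in F_n(z)$, and a continuous convex function $g\colon U\to\R$ such that
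\begin{equation}\label{defect}
d\Big(\frac{s(z_1)+s(z_2)}2;\,F_n\Big(\frac{z_1+z_2}2\Big)\Big)\le\Delta g(z_1,z_2)\quad\text{for all }z_1,z_2\in U.
\end{equation}
\end{Theorem}
{\bf Proof.} Passing to an equivalent norm on $Y$ only requires multiplying $g$ by a constant, so we may assume that the norm of $Y$ is LUR. Let $D=\dom\partial f_0$ with $f_0\in\Gamma_0(Z\times Y)$, and put $q(y)=\|y\|^2$ and $f(z,y)=f_0(z,y)+q(y)$. By Theorem~\ref{convex facts}, $\dom\partial f=D$ and $\dom f\subset\overline D$. Since $f_0$ has a continuous affine minorant, there is a constant $c$ with
\[
f(z,y)\ge\|y\|^2-c(1+\|z\|+\|y\|).
\]
Under either assumption on $Y$, this has the following consequence.
\begin{enumerate}
\item[($*$)] If $(z_i)\subset Z$ and $(w_i)\subset Y^*$ are bounded and $f(z_i,y_i)-\la w_i,y_i\ra$ is bounded above, then $(y_i)$ is bounded and has a weakly convergent subsequence.
\end{enumerate}
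{\bf Step 1.} {\em A parametrization of points of $D$.} For $z\in Z$ and $w\in Y^*$, define
\[
\gamma(z,w)=\inf_{y\in Y}\big[f(z,y)-\la w,y\ra\big]>-\infty.
\]
The function $\gamma(\cdot,w)$ is convex and is finite on $V$. By $(*)$ and the weak lower semicontinuity of $f$, the infimum is attained whenever it is finite, and $\gamma(\cdot,w)$ is lower semicontinuous. Hence $\gamma(\cdot,w)$ is continuous and subdifferentiable on $V$.

For $z\in V$ the minimizer is unique because $q$ is strictly convex; denote it by $s(z,w)$. If $u$ is a subgradient of $\gamma(\cdot,w)$ at $z$, then
\[
f(z',y')-\la w,y'\ra\ge\gamma(z',w)\ge f(z,s(z,w))-\la w,s(z,w)\ra+\la u,z'-z\ra
\]
for all $(z',y')$. So $(u,w)\in\partial f(z,s(z,w))$, and in particular $(z,s(z,w))\in D$.\\[1ex]
{\bf Step 2.} {\em The mapping $s$ is continuous on $V\times Y^*$.} Let $(z_i,w_i)\to(z,w)$ in $V\times Y^*$, and put $y_i=s(z_i,w_i)$, $y_i'=s(z_i,w)$, and $y=s(z,w)$. Since $\gamma(z_i,w)\to\gamma(z,w)$, the sequence $(y_i')$ is bounded by $(*)$. Therefore
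\[
f(z_i,y_i)-\la w_i,y_i\ra\le f(z_i,y_i')-\la w_i,y_i'\ra\to\gamma(z,w).
\]
By $(*)$ the sequence $(y_i)$ is bounded too, and so $\limsup_i[f(z_i,y_i)-\la w,y_i\ra]\le\gamma(z,w)$. The convexity of $f_0$ gives
\[
\gamma\Big(\frac{z+z_i}2,w\Big)+\Delta q(y,y_i)\le\frac12\gamma(z,w)+\frac12\big[f(z_i,y_i)-\la w,y_i\ra\big].
\]
Thus $\Delta q(y,y_i)\to0$, and hence $y_i\to y$.\\[1ex]
{\bf Step 3.} {\em Proof of \eqref{defect}.} By Steps 1 and 2, the sets $\{(z,w)\mid s(z,w)\in F_n(z)\}$ are relatively closed and cover $V\times Y^*$. By Baire's theorem, one of them contains a set $U\times\B(w_0;\rho)$, where $U$ is an open ball and $\rho>0$. Fix the corresponding $n$.

Take $z\in U$ and $y\in Y$. By $(*)$, the function $f(z,\cdot)-\la w_0,\cdot\ra+\rho\|\cdot-y\|$ has a minimizer $y'$. By Theorem~\ref{convex facts}(c), the function $f(z,\cdot)$ has a subgradient $w\in\B(w_0;\rho)$ at $y'$. This means that $y'=s(z,w)$, so $y'\in F_n(z)$. Consequently,
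\begin{align*}
f(z,y)-\la w_0,y\ra&\ge f(z,y')-\la w_0,y'\ra+\rho\|y'-y\|\\
&\ge\gamma(z,w_0)+\rho\,d(y;F_n(z)).
\end{align*}
Apply this with $z=\frac12(z_1+z_2)$ and $y=\frac12(s(z_1,w_0)+s(z_2,w_0))$. By the convexity of $f$, the left-hand side is at most $\frac12(\gamma(z_1,w_0)+\gamma(z_2,w_0))$. This proves \eqref{defect} for the mapping $s(\cdot,w_0)$ and the function $g=\rho^{-1}\gamma(\cdot,w_0)$. $\h$

\medskip
We shall apply the theorem to the following sets. Let $Z$ be a Banach space, and let $Y$ be a Banach space with a Schauder basis $(e_k)_{k\in\N}$ of unit vectors and coordinate functionals $e_k^*$. Put
\[
t_k(y)=2^k\la e_k^*,y\ra,\qquad K=\big\{y\in Y\;\big|\;|t_k(y)|\le1\ \text{for all }k\big\}.
\]
The set $K$ is compact and convex, and every sequence in $[-1,1]$ equals $(t_k(y))$ for exactly one $y\in K$. Given a sequence $\theta=(\theta_k)$ of continuous functions $\theta_k\colon Z\to(-1,1)$, define
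\begin{equation}\label{Dtheta}
D_\theta=\big\{(z,y)\in Z\times K\;\big|\;t_k(y)=\theta_k(z)\ \text{for all but finitely many }k\big\}.
\end{equation}

\begin{Corollary}\label{necessary} The set $D_\theta$ is an $F_\sigma$ set. If it is a subdifferential domain, then there are $n\in\N$, an open ball $U\subset Z$, and a continuous convex function $g\colon U\to\R$ such that
\begin{equation}\label{convex control}
2^{-k}|\Delta\theta_k(z_1,z_2)|\le\Delta g(z_1,z_2)\quad\text{for all }z_1,z_2\in U\ \text{and }k\ge n.
\end{equation}
\end{Corollary}
{\bf Proof.} The set $D_\theta$ is the union of the closed sets
\[
F_n=\big\{(z,y)\in Z\times K\;\big|\;t_k(y)=\theta_k(z)\ \text{for all }k\ge n\big\},
\]
and $D_\theta(z)\ne\emptyset$ for all $z$. If it is a subdifferential domain, take $n$, $U$, $s$, and $g$ from Theorem~\ref{second order}. For $k\ge n$ and every $y\in F_n(\frac12(z_1+z_2))$ we have
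\[
2^{-k}\Delta\theta_k(z_1,z_2)=\Big\la e_k^*,\frac{s(z_1)+s(z_2)}2-y\Big\ra.
\]
Hence \eqref{defect} gives \eqref{convex control} once $g$ is multiplied by $\sup_k\|e_k^*\|$. $\h$

\section{Maximally Monotone Operators with Prescribed Domains}

In this section we show that $D_\theta$ is a monotone domain as soon as the functions $\theta_k$ are controlled by monotone mappings. These mappings need not be gradients.

For a $C^1$ function $\ph\colon Z\to\R$, put
\[
R_\ph(z,z')=\ph(z')-\ph(z)-\la\nabla\ph(z),z'-z\ra.
\]
Given $m\ge2$, we call a continuous mapping $G\colon Z\to Z^*$ an {\em $m$-control} of $\ph$ if
\begin{equation}\label{control}
\sum_{i=1}^m\big[\la G(z_i),z_{i+1}-z_i\ra+|R_\ph(z_i,z_{i+1})|\big]\le0
\end{equation}
whenever $z_1,\ldots,z_m\in Z$ and $z_{m+1}=z_1$.

\begin{Theorem}\label{realization} Let $m\ge2$ and $M>0$. Suppose that each $\theta_k\colon Z\to(-1,1)$ is a $C^1$ function with an $m$-control $G_k$ such that
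\[
\|\nabla\theta_k(z)\|\le1\quad\text{and}\quad\|G_k(z)\|\le M(1+\|z\|)\quad\text{for all }z\in Z.
\]
Then $D_\theta$ is the domain of a maximally monotone operator on $Z\times Y$ that is $m$-cyclically monotone.
\end{Theorem}
{\bf Proof.} For $\tau\in(-1,1)$, let $S_\tau\colon\R\tto\R$ be the subdifferential of the function equal to $|t-\tau|$ on $[-1,1]$ and to $\infty$ elsewhere. It is maximally monotone, with domain $[-1,1]$ and range $\R$. Explicitly,
\[
S_\tau(-1)=(-\infty,-1],\qquad S_\tau(\tau)=[-1,1],\qquad S_\tau(1)=[1,\infty),
\]
and $S_\tau(t)=\{\sign(t-\tau)\}$ at the other points of $[-1,1]$. Let $\pi$ be the projection of $\R$ onto $[-1,1]$. These formulas show that if $r\in S_\tau(t)$, then
\begin{equation}\label{scalar}
\pi(r)(t-\tau)=|t-\tau|\quad\text{and}\quad r(t'-t)\le\pi(r)(t'-t)\ \text{ for all }t'\in[-1,1].
\end{equation}

Put $\lambda_k=k2^{-k}$ and $r_k(w)=\la w,e_k\ra/k$ for $w\in Y^*$, so that $\la w,y\ra=\sum_k\lambda_kr_k(w)t_k(y)$. Define
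\[
u(z,w)=\sum_{k=1}^\infty\lambda_k\big[G_k(z)-\pi(r_k(w))\nabla\theta_k(z)\big]\in Z^*.
\]
The series converges uniformly for $z$ in bounded sets, so $u(\cdot,w)$ is continuous. We shall prove that the required operator is
\[
A(z,y)=\big\{(u(z,w),w)\;\big|\;w\in Y^*,\ r_k(w)\in S_{\theta_k(z)}(t_k(y))\ \text{for all }k\big\}.
\]
{\bf Step 1.} {\em $\dom A=D_\theta$.} Let $(u(z,w),w)\in A(z,y)$. Then $y\in K$. For $k>\|w\|$ we have $|r_k(w)|<1$, which forces $t_k(y)=\theta_k(z)$. Hence $(z,y)\in D_\theta$. Conversely, if $(z,y)\in D_\theta$, then, with $\sign0=0$, the sum
\[
w=\sum_kk\,\sign\big(t_k(y)-\theta_k(z)\big)\,e_k^*
\]
is finite, and $(u(z,w),w)\in A(z,y)$.\\[1ex]
{\bf Step 2.} {\em $A$ is $m$-cyclically monotone.} On $Z\times K$ consider the finite function
\[
\Psi(z,y)=\sum_k\lambda_k|t_k(y)-\theta_k(z)|.
\]
Let $(u(z,w),w)\in A(z,y)$ and $(z',y')\in Z\times K$, and write $\sigma_k=\pi(r_k(w))$. By \eqref{scalar} and $|\sigma_k|\le1$,
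\begin{align*}
&r_k(w)\big(t_k(y')-t_k(y)\big)-\sigma_k\la\nabla\theta_k(z),z'-z\ra\\
&\qquad\le\sigma_k\big(t_k(y')-\theta_k(z')\big)-\sigma_k\big(t_k(y)-\theta_k(z)\big)+\sigma_kR_{\theta_k}(z,z')\\
&\qquad\le|t_k(y')-\theta_k(z')|-|t_k(y)-\theta_k(z)|+|R_{\theta_k}(z,z')|.
\end{align*}
Adding $\la G_k(z),z'-z\ra$, multiplying by $\lambda_k$, and summing over $k$ gives
\begin{align*}
\la u(z,w),z'-z\ra+\la w,y'-y\ra&\le\Psi(z',y')-\Psi(z,y)\\
&\quad+\sum_k\lambda_k\big[\la G_k(z),z'-z\ra+|R_{\theta_k}(z,z')|\big].
\end{align*}
Now sum this inequality along a cycle of $m$ points of $\gph A$. The values of $\Psi$ cancel, and the remaining sum is nonpositive by \eqref{control}. Since the points of a cycle may repeat, $A$ is in particular monotone.\\[1ex]
{\bf Step 3.} {\em $A$ is maximally monotone.} Every $S_\tau$ is surjective. Hence for each $(z',w')\in Z\times Y^*$ there is $y'\in K$ with $(u(z',w'),w')\in A(z',y')$, and each coordinate $t_k(y')$ can be chosen freely in $S_{\theta_k(z')}^{-1}(r_k(w'))$.

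Let $((z,y),(z^*,w))$ be monotonically related to $A$. Fix $k$ and $(t',r')\in\gph S_{\theta_k(z)}$. Take $z'=z$ and $w'=w+k(r'-r_k(w))e_k^*$. Then $r_k(w')=r'$, so we can choose $y'$ as above with $t_k(y')=t'$. We obtain
\[
0\le\la w-w',y-y'\ra=\lambda_k\big(r_k(w)-r'\big)\big(t_k(y)-t'\big).
\]
The maximality of $S_{\theta_k(z)}$ yields $r_k(w)\in S_{\theta_k(z)}(t_k(y))$. This holds for every $k$, so $(u(z,w),w)\in A(z,y)$.

Next take $z'=z+\ve v$ and $w'=w$, where $v\in Z$ and $\ve>0$. This gives $\la z^*-u(z+\ve v,w),v\ra\le0$. Letting $\ve\to0$ and varying $v$ shows that $z^*=u(z,w)$. Therefore $(z^*,w)\in A(z,y)$. $\h$

\medskip
The construction also shows that subdifferential domains in $\ell^2$ need not be nearly convex.

\begin{Example}{\rm Let $Z=\R$, $Y=\ell^2$, and $\theta_k(z)=\frac12\sin z$ for all $k$. Then $|R_{\theta_k}(z,z')|\le\frac14(z'-z)^2$, so $G_k(z)=z$ is an $m$-control of $\theta_k$ for every $m$. The resulting operator $A$ does not depend on $m$, and hence $D_\theta$ is a subdifferential domain by Theorem~\ref{convex facts}(a). A nonempty convex subset of $D_\theta$ projects onto an interval of $Z$ on which the sine function is affine, that is, onto a point. Thus $D_\theta$ is not nearly convex.}
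\end{Example}

\section{Monotone Domains That Are Not Subdifferential Domains}

To prove the main theorem, we need functions $\theta_k$ that satisfy the assumptions of Theorem~\ref{realization} but violate \eqref{convex control}. We first build them on $\R^n$, with estimates independent of $n$.

Let $v_1,\ldots,v_n$ be the standard basis of $\R^n$. For $x\in\R^n$, put $s_k=s_k(x)=\sum_{j=k}^nx_j^2$ and $s_{n+1}=0$. The next lemma is the weighted form of Hardy's inequality. We include the classical argument of Elliott; see \cite[Chapter~IX]{HLP}.

\begin{Lemma}\label{Hardy} Let $x,h\in\R^n$. Put $\mu_k=s_k^{-1}\sum_{j=k}^nx_jh_j$ if $s_k>0$, and $\mu_k=0$ otherwise. Then $\sum_{k=1}^nx_k^2\mu_k^2\le4|h|^2$.
\end{Lemma}
{\bf Proof.} We have $x_k^2=s_k-s_{k+1}$ and $x_kh_k=s_k\mu_k-s_{k+1}\mu_{k+1}$. Hence
\[
x_k^2\mu_k^2-2x_kh_k\mu_k=-s_k\mu_k^2+s_{k+1}\big(2\mu_k\mu_{k+1}-\mu_k^2\big)\le s_{k+1}\mu_{k+1}^2-s_k\mu_k^2.
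\]
Summing over $k$ gives $\sum_kx_k^2\mu_k^2\le2\sum_kx_k\mu_kh_k$. The Cauchy--Schwarz inequality finishes the proof. $\h$

\medskip
The following proposition is the core of the construction. It provides a function that bends by an amount of order $\ln(1/\delta)$ at the nodes of a dyadic tree, while its $m$-controls stay bounded as $\delta\to0$.

\begin{Proposition}\label{block} There is a constant $c>0$ such that, for all $n\in\N$ and $\delta\in(0,\frac13]$, some $C^\infty$ function $\ph\colon\R^n\to[0,1)$ has the following properties:
\begin{enumerate}
\item $\ph(0)=0$ and $|\nabla\ph|\le1$.
\item For each $m\ge2$, it has an $m$-control $G$ with $|G(x)|\le2+6m|x|$.
\item If $1\le k<n$ and $x=\delta(\ve_1,\ldots,\ve_k,0,\ldots,0)$ with $\ve_j\in\{-1,1\}$, then
\[
\ph(x)=c\,\delta^2\ln(1/\delta)\quad\text{and}\quad\ph\big(x\pm\tfrac\delta2v_{k+1}\big)=0.
\]
\end{enumerate}
\end{Proposition}
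{\bf Proof.} {\bf Step 1.} {\em A logarithmic mapping.} For $s\ge0$ let
\[
\ell(s)=\ln\frac{1+s}{\delta^2+s}.
\]
This function is positive and decreasing, with $s|\ell'(s)|\le1$ and, for $s>0$, $\ell(s)\le\ln(1+1/s)$. Define a smooth mapping $T\colon\R^n\to\R^n$ by
\[
T(x)=\big(\ell(s_k(x))\,x_k\big)_{k=1}^n.
\]
Since $\ell$ is decreasing,
\begin{equation}\label{T bound}
|T(x)|^2=\sum_{k=1}^n\ell(s_k)^2(s_k-s_{k+1})\le\int_0^\infty\ln^2\Big(1+\frac1s\Big)\,ds=\frac{\pi^2}3<4.
\end{equation}
In the notation of Lemma~\ref{Hardy}, the derivative of $T$ is $T'(x)=\Lambda_x+H_x$, where
\[
(\Lambda_xh)_k=\ell(s_k)h_k,\qquad(H_xh)_k=2s_k\ell'(s_k)\,x_k\mu_k.
\]
That lemma gives $|H_xh|\le4|h|$. As $\Lambda_x$ is symmetric, for all $h,p\in\R^n$ we have
\begin{align}
\la T'(x)h,h\ra&\ge\la\Lambda_xh,h\ra-4|h|^2,\label{sym}\\
|\la T'(x)p,h\ra-\la T'(x)h,p\ra|&\le8|p||h|.\label{skew}
\end{align}
{\bf Step 2.} {\em The function $\ph$.} Fix a $C^\infty$ function $\beta\colon\R\to[0,1]$ with $\beta(0)=1$ and $\beta(t)=0$ for $|t|\ge\frac14$. For $k=1,\ldots,n$, put
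\[
b_k(x)=\beta\big(\delta^{-2}x_k^2-1\big)\,\beta\big(\delta^{-2}s_{k+1}(x)\big).
\]
The function $b_k$ vanishes outside the closed set
\[
W_k=\big\{x\in\R^n\;\big|\;\tfrac34\delta^2\le x_k^2\le\tfrac54\delta^2,\ s_{k+1}(x)\le\tfrac14\delta^2\big\}.
\]
These sets are pairwise disjoint, because $x\in W_k$ implies $x_j^2\le\frac14\delta^2$ for $j>k$.

The function $b_k$ depends only on $\xi=\delta^{-1}(x_k,\ldots,x_n)$, through two quadratic forms of norm at most one, and $|\xi|\le2$ on $W_k$. By the chain rule, there is a constant $C\ge1$ depending only on $\beta$ such that
\[
|\nabla b_k(x)|\le C\delta^{-1},\qquad|\la\nabla^2b_k(x)h,h\ra|\le C\delta^{-2}\sum_{j=k}^nh_j^2.
\]
Put $c=1/C$ and
\[
\ph=c\,\delta^2\ln(1/\delta)\sum_{k=1}^nb_k.
\]
Since the sets $W_k$ are disjoint, $0\le\ph\le\delta^2\ln(1/\delta)<1$ and $|\nabla\ph|\le\delta\ln(1/\delta)\le1$. No $W_k$ contains the origin, so (a) holds. The three points in (c) belong to $W_k$, and $b_k$ equals $1$ at $x$ and $0$ at the other two. This proves (c).

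If $x\in W_k$ and $j\ge k$, then $s_j(x)\le2\delta^2$, and so $\ell(s_j(x))\ge\ln\frac1{3\delta^2}\ge\ln\frac1\delta$. Outside the sets $W_k$ the Hessian of $\ph$ vanishes. Therefore
\begin{equation}\label{Hessian}
|\la\nabla^2\ph(x)h,h\ra|\le\la\Lambda_xh,h\ra\quad\text{for all }x,h\in\R^n.
\end{equation}
{\bf Step 3.} {\em The control.} Put $G(x)=T(x)+6mx$. The bound in (b) follows from \eqref{T bound}. To verify \eqref{control}, take $x^1,\ldots,x^m\in\R^n$, set $x^{m+1}=x^1$, and put
\[
h^i=x^{i+1}-x^i,\qquad I_i=\int_0^1\la T(x^i+th^i),h^i\ra\,dt,\qquad L=\sum_{i=1}^m|h^i|.
\]
By \eqref{sym}, \eqref{Hessian}, and Taylor's formula with integral remainder,
\begin{equation}\label{edge}
\begin{aligned}
I_i-\la T(x^i),h^i\ra&=\int_0^1(1-t)\la T'(x^i+th^i)h^i,h^i\ra\,dt\\
&\ge|R_\ph(x^i,x^{i+1})|-2|h^i|^2.
\end{aligned}
\end{equation}
The sum $\sum_iI_i$ is the line integral of $T$ along the closed polygon with vertices $x^i$. It equals the sum of the line integrals around the triangles $(x^1,x^i,x^{i+1})$ for $2\le i\le m-1$, and it is zero if $m=2$. Parametrize such a triangle by $(a,b)\mapsto x^1+a(x^i-x^1)+bh^i$ on the region $0\le b\le a\le1$, which has area $\frac12$. By Green's formula and \eqref{skew}, its line integral is at most $4|x^i-x^1||h^i|$. The polygon is closed, so $|x^i-x^1|\le L/2$. Hence
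\begin{equation}\label{circulation}
\sum_{i=1}^mI_i\le2L^2\le2m\sum_{i=1}^m|h^i|^2.
\end{equation}
Finally, $\sum_i\la x^i,h^i\ra=-\frac12\sum_i|h^i|^2$. Combining this identity with \eqref{edge} and \eqref{circulation} gives
\[
\sum_{i=1}^m\big[\la G(x^i),h^i\ra+|R_\ph(x^i,x^{i+1})|\big]\le(2m+2-3m)\sum_{i=1}^m|h^i|^2\le0.
\]
Thus $G$ is an $m$-control of $\ph$. $\h$

\medskip
We can now prove the main theorem. Its hypothesis says that $X$ is infinite-dimensional and not hereditarily indecomposable in the sense of Gowers and Maurey \cite{GM}. It holds whenever $X$ contains an unconditional basic sequence. In particular, it holds for infinite-dimensional Hilbert spaces and for $c_0$, $C[0,1]$, $\ell^p$, and $L^p[0,1]$ with $1\le p\le\infty$.

\begin{Theorem}\label{main} Let $X$ be a Banach space with a closed subspace isomorphic to the product of two infinite-dimensional Banach spaces. Then there is a nearly convex $F_\sigma$ set $D\subset X$ with the following properties:
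\begin{enumerate}
\item For every $m\ge2$, there is a maximally monotone and $m$-cyclically monotone operator $A\colon X\tto X^*$ with $\dom A=D$.
\item There is no $f\in\Gamma_0(X)$ with $\dom\partial f=D$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} By Lemma~\ref{subspace} and Theorem~\ref{Banach facts}(b), we may assume that $X=Z\times Y$, where $Z$ is separable and infinite-dimensional and $Y$ has a Schauder basis $(e_k)_{k\in\N}$ of unit vectors.\\[1ex]
{\bf Step 1.} {\em Construction of $D$.} Let $(a_j)$ be a dense sequence in $Z$, and let $c$ be the constant from Proposition~\ref{block}. For each $k$, choose an integer $n_k\ge9$ so large that $\delta_k=1/(k\sqrt{n_k})$ satisfies
\begin{equation}\label{choice}
2^{-k}c\ln(1/\delta_k)\ge k^2.
\end{equation}
Let $\ph_k$ be the function given by Proposition~\ref{block} for $n_k$ and $\delta_k$. Let $Q_k\colon Z\to\R^{n_k}$ be the mapping given by Lemma~\ref{quotient} for $E=\{a_1,\ldots,a_k\}$. Put $\theta_k=\ph_k\circ Q_k$, and let $D=D_\theta$ be the set \eqref{Dtheta}.

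By Corollary~\ref{necessary}, $D$ is an $F_\sigma$ set. Let $Z_0$ be the linear span of the points $a_j$, and let $K_0$ consist of the points of $K$ with finitely many nonzero coordinates. If $z\in Z_0$, then $\theta_k(z)=\ph_k(0)=0$ for all large $k$. Hence
\[
Z_0\times K_0\subset D\subset Z\times K=\overline{Z_0\times K_0},
\]
and $D$ is nearly convex.\\[1ex]
{\bf Step 2.} {\em Proof of {\rm(a)}.} We have $\|\nabla\theta_k\|\le1$ and $R_{\theta_k}(z,z')=R_{\ph_k}(Q_kz,Q_kz')$. If $G$ is the $m$-control of $\ph_k$ from Proposition~\ref{block}(b), then $G_k=Q_k^*\circ G\circ Q_k$ is an $m$-control of $\theta_k$ with $\|G_k(z)\|\le2+6m\|z\|$. So Theorem~\ref{realization} applies.\\[1ex]
{\bf Step 3.} {\em Proof of {\rm(b)}.} Suppose that $D$ is a subdifferential domain, and take $n$, $U$, and $g$ from Corollary~\ref{necessary}. Choose $j$ with $a_j\in U$. Since $g$ is continuous, we can fix $k\ge\max\{n,j\}$ so large that the ball $\B_k=\B(a_j;3/k)$ lies in $U$ and
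\begin{equation}\label{oscillation}
\sup_{\B_k}g-\inf_{\B_k}g<1.
\end{equation}
Write $N=n_k$ and $\delta=\delta_k$.

For each $\sigma\in\{-1,1\}^N$ we have $|\delta\sigma|=1/k$. Since $Q_ka_j=0$, Lemma~\ref{quotient} provides $z_\sigma\in\B_k$ with $Q_kz_\sigma=\delta\sigma$. For shorter strings $\sigma\in\{-1,1\}^l$, where $l=N-1,\ldots,1$, define recursively
\[
z_\sigma=\tfrac12\big(z_{(\sigma,1)}+z_{(\sigma,-1)}\big).
\]
All these points lie in $\B_k$, and $Q_kz_\sigma=\delta(\sigma,0,\ldots,0)$.

Fix $\sigma$ of length $l$ with $1\le l<N$, and put $h=z_{(\sigma,1)}-z_\sigma$. Then $z_{(\sigma,\pm1)}=z_\sigma\pm h$ and $Q_kh=\delta v_{l+1}$. By Proposition~\ref{block}(c),
\[
\Delta\theta_k\big(z_\sigma+\tfrac h2,z_\sigma-\tfrac h2\big)=-c\,\delta^2\ln(1/\delta).
\]
It follows from \eqref{convex control} and \eqref{choice} that
\[
\Delta g\big(z_\sigma+\tfrac h2,z_\sigma-\tfrac h2\big)\ge k^2\delta^2=\frac1N.
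\]
The convexity of $g$ gives $g(z_\sigma\pm h)-g(z_\sigma)\ge2\big[g(z_\sigma\pm\frac h2)-g(z_\sigma)\big]$. Therefore
\[
\frac{g(z_{(\sigma,1)})+g(z_{(\sigma,-1)})}2-g(z_\sigma)\ge\frac2N.
\]
Let $M_l$ be the mean of $g(z_\sigma)$ over $\sigma\in\{-1,1\}^l$. Averaging the last inequality yields $M_{l+1}-M_l\ge2/N$, and so $M_N-M_1\ge2(N-1)/N\ge1$. This contradicts \eqref{oscillation}. $\h$

\medskip
In reflexive spaces, inversion turns the theorem into a statement about ranges.

\begin{Corollary}\label{ranges} Let $X$ be a reflexive Banach space whose dual satisfies the hypothesis of Theorem~\ref{main}. Then some nearly convex $F_\sigma$ subset of $X^*$ is, for every $m\ge2$, the range of a maximally monotone and $m$-cyclically monotone operator on $X$, but is not the range of $\partial f$ for any $f\in\Gamma_0(X)$.
\end{Corollary}
{\bf Proof.} Apply Theorem~\ref{main} to $X^*$ and invert the operators obtained. Inversion preserves maximal monotonicity. It also preserves $m$-cyclic monotonicity, as one sees by reversing the cycle. Finally, $\rge\partial f=\dom\partial f^*$ for every $f\in\Gamma_0(X)$. $\h$

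\medskip
We finish with the Hilbert space case. A mapping $J\colon H\to H$ is {\em firmly nonexpansive} if $\|Jx-Jy\|^2\le\la Jx-Jy,x-y\ra$ for all $x,y\in H$. The {\em proximal mapping} of $f\in\Gamma_0(H)$ is $(I+\partial f)^{-1}$.

\begin{Corollary}\label{Hilbert} For a Hilbert space $H$, the following are equivalent:
\begin{enumerate}
\item $H$ is finite-dimensional.
\item The domain of every maximally monotone operator on $H$ is the domain of a subdifferential.
\item The range of every maximally monotone operator on $H$ is the range of a subdifferential.
\item The range of every firmly nonexpansive mapping $J\colon H\to H$ is the range of a subdifferential.
\item The range of every firmly nonexpansive mapping $J\colon H\to H$ is the range of a proximal mapping.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Corollary~\ref{finite} and Theorem~\ref{main} show that (a) and (b) are equivalent. By inversion, the ranges of maximally monotone operators on $H$ are exactly the monotone domains, and the ranges of subdifferentials are exactly the subdifferential domains. By Minty's theorem \cite[Chapter~23]{BC}, the firmly nonexpansive mappings on $H$ are the resolvents $(I+A)^{-1}$ of maximally monotone operators $A$, and $\rge(I+A)^{-1}=\dom A$. So their ranges are exactly the monotone domains, while the ranges of proximal mappings are exactly the subdifferential domains. Each of (c), (d), and (e) is therefore a restatement of (b). $\h$

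\begin{Remark}{\rm Theorem~\ref{main} is sharp in two respects. By Theorem~\ref{convex facts}(a), no single operator can serve for all $m$. By Theorem~\ref{solid}, in a separable or reflexive space every set with properties (a) and (b) has empty relative interior. Our proof uses the product structure in Theorem~\ref{second order}, and we do not know whether the conclusion holds in all hereditarily indecomposable spaces.}
\end{Remark}

\end{document}
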